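\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bP}{{\bf P}}
\newcommand{\ang}[1]{\langle #1 \rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}

\allowdisplaybreaks

\title{When Do Occupation Times Identify the Simple Random Walk on $\Z^d$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A walker on $\Z^d$ starts at one marked vertex, chooses among neighbors in proportion to positive vertex weights, and stops if it reaches a second marked vertex. Suppose that its expected number of visits to every vertex is exactly that of simple random walk. Must it be performing simple random walk? For elliptic walkers, those whose transition probabilities are bounded away from zero, we show that the answer is yes in every dimension except two. In the plane, the elliptic walkers with these occupation times form exactly a two-parameter family. In all sufficiently high dimensions, the answer is yes without the assumption of ellipticity. We close with some open problems.
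\end{abstract}

\section{Introduction}

Cooper \cite{C} models a problem solver as a random walker on a graph of states. The walker starts at an in-vertex, is attracted to each neighboring state in proportion to a weight $\rho$, and halts at an out-vertex. A ``novice'' gives all states the same weight and so performs simple random walk. An observer sees only the occupation times, that is, the mean number of visits to each vertex, and wishes to deduce the weights.

The graphs in \cite{C} are finite, but a search space need not be. We ask the most basic form of the observer's question on the lattice $\Z^d$: {\it if the occupation times are exactly those of a novice, is the walker a novice?} Call a walker {\it elliptic} if its transition probabilities along edges are bounded away from zero. For every placement of distinct in- and out-vertices, we prove the following.
\begin{enumerate}
\item If $d \neq 2$, an elliptic walker with the occupation times of a novice is a novice (Theorem \ref{thm:unique}; the case $d=1$ is elementary).
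\item If $d=2$, the elliptic walkers with these occupation times are in bijection with $\R^2$ (Theorem \ref{thm:plane}). Some of them, once far from the start, step horizontally with probability above $0.99$.
\item If $d$ is sufficiently large, the first statement holds for arbitrary positive weights, with no ellipticity or growth condition (Theorem \ref{thm:high}).
\end{enumerate}
For $d \geq 3$ the out-vertex may also be omitted, in which case the data are the values of the ordinary Green's function with one fixed pole. We do not settle the non-elliptic problem in low dimensions $d\geq 2$.

On a finite graph, recovering the weights is a matrix scaling problem, for which uniqueness is classical; see Idel's survey \cite{I}. Recovery from vertex traffic is studied by Kumar, Tomkins, Vassilvitskii and Vee \cite{KTVV} and by Maystre and Grossglauser \cite{MG}, and Qu, Galichon, Gao and Ugander \cite{Q} relate such choice models to scaling. The theorems on infinite matrices surveyed in \cite[\S 6.4]{I} impose summability conditions, whereas our occupation times have infinite sum. The closest probabilistic result we know is that of Benjamini, Gurel-Gurevich and Lyons \cite{BGL}: the expected edge-crossing numbers of a transient reversible walk form a recurrent network. Recurrence is the natural tool when $\log \rho$ is bounded. Ellipticity, however, allows $\log\rho$ to grow linearly, and the planar examples do grow at that rate.

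Our problem amounts to a Liouville theorem for a discrete version of the equation $\dv(g\, \nabla \Phi(\nabla \beta))=0$. Here $\beta=\log\rho$, the function $\Phi$ is convex with linear growth, and $g$ is the novice's occupation time. It resembles Moser's theorem \cite{M} that an entire minimal graph with bounded gradient is a hyperplane, but the coefficient $g$ destroys translation invariance. The main observation is that, because $g$ is harmonic, the resulting error cancels when the translation is itself chosen by a random walk. We also use two standard devices from elliptic regularity: Widman's hole-filling \cite{W}, and compactness under rescaling as in Avellaneda and Lin \cite{AL}.

The next section derives the equation for the weights. The three that follow treat elliptic uniqueness, the plane, and high dimensions, and the last lists some questions.

\section{The Model}

Fix distinct vertices $o$ (``in'') and $z$ (``out'') of $\Z^d$. When $d \geq 3$ we allow $z$ to be absent, and references to it should then be ignored. A {\it weighting} $\rho : \Z^d \to (0,\infty)$ defines the transition probabilities
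$$
P(x,y) = \frac{\rho(y)}{\sum_{y' \sim x} \rho(y')} \qquad (y \sim x).
$$
This is the reversible walk with conductances $\rho(x)\rho(y)$ and reversing measure $\tilde\rho(x) = \rho(x)\sum_{y \sim x}\rho(y)$. Start it at $o$ and stop it at $z$. Let $\tau_\rho(y)$ be the expected number of visits to $y$, counting the initial and final positions. Then $\tau_\rho$ is the least nonnegative solution of
\begin{equation} \label{eq:visits}
\tau(y) = {\bf 1}_{y=o} + \sum_{x \neq z} \tau(x) P(x,y) \qquad (y \in \Z^d).
\end{equation}
We study the equation $\tau_\rho = \tau_1$, where $1$ is the constant weighting.

If $d=1$, say with $z=0<o$, then (\ref{eq:visits}) at $y=0,1,2,\ldots$ determines $P(1,0)$, $P(2,1)$, $P(3,2),\ldots$ in turn. So $\tau_\rho=\tau_1$ forces the stopped walk to be simple. From now on, $d \geq 2$.

Call two weightings {\it equivalent} if their ratio is constant on the even vertices and constant on the odd vertices. Any two vertices of one parity are linked by a chain in which consecutive vertices have a common neighbor other than $z$. Hence two weightings are equivalent exactly when they define the same stopped walk.

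Put $g(x) = \tau_1(x)$ for $x \neq z$, and $g(z)=0$. In terms of the Green's function $\Gamma$ and the planar potential kernel $a$ of simple random walk (see \cite[\S 11]{S} for the latter),
$$
g(x) = \begin{cases} \Gamma(x-o) - \Gamma(z-o)\Gamma(x-z)/\Gamma(0) & \text{if } d \geq 3,\\ a(z-o) + a(x-z) - a(x-o) & \text{if } d=2. \end{cases}
$$
Thus $g$ is positive off $z$ and harmonic off $\{o,z\}$. By \cite[Theorems 4.3.1 and 4.4.4]{LL}, we have $\Gamma(x) = c_d|x|^{2-d} + O(|x|^{-d})$ and $a(x) = \frac{2}{\pi}\log|x| + \text{const} + O(|x|^{-2})$. Therefore, for some $\kappa>0$ and every fixed $v$,
\begin{equation} \label{eq:g}
g(x) = (\kappa + o(1))|x|^{2-d}, \qquad \partial_v g(x) = O(|x|^{1-d}),
\end{equation}
where $\partial_v f(x) = f(x+v)-f(x)$.

Let $U$ be the set of the $2d$ unit lattice vectors and $p \in \R^U$ the uniform probability vector. For a function $f$, write $f_x = (f(x+e))_{e \in U}$. For $\lambda \in \R^d$, write $\ell(\lambda) = (\lambda \cdot e)_{e \in U}$. For $w \in \R^U$, define the seminorm $\|w\| = \max w - \min w$, and
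$$
q(w) = \frac{\exp w}{\sum_e \exp w(e)}, \qquad K(w) = \log \ang{p, \exp w} - \ang{p,w}.
$$
The function $K$ is convex, nonnegative and unchanged by adding a constant to $w$. Its gradient is $q(w) - p$. Its Hessian is the covariance form of $q(w)$, which is uniformly comparable to $\|\cdot\|^2$ as long as $\|w\|$ stays bounded.

If $\beta = \log\rho$, the step taken from $x$ has law $q(\beta_x)$. Subtracting the novice's version of (\ref{eq:visits}), we see that $\tau_1$ satisfies (\ref{eq:visits}) for the weighting $\rho$ if and only if
\begin{equation} \label{eq:balance}
\sum_x g(x) \ang{\nabla K(\beta_x), f_x} = 0 \quad \text{for all finitely supported } f.
\end{equation}
In particular, $\tau_\rho=\tau_1$ implies (\ref{eq:balance}). On a finite graph one could now take $f=\beta$ and be done.

Condition (\ref{eq:balance}) splits according to parity. Let $X$ and $Y$ be the two parity classes, in either order. We call $\beta : Y \to \R$ {\it balanced} if (\ref{eq:balance}) holds with $x$ ranging over $X$ and $f$ defined on $Y$. We call it {\it Lipschitz} if $\sup_{x \in X} \|\beta_x\| < \infty$. A weighting is elliptic exactly when its logarithm is Lipschitz on both classes. Whenever we discuss functions on $Y$, sums over $x$ are over $X$ and sums over $y$ are over $Y$.

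Finally, let $A_R = \{R \leq |x| \leq 2R\}$ and $A_R^+ = \{R/2 < |x| \leq 4R\}$. Let $\eta_R$ be the radial function that equals $1$ up to radius $4R/3$, vanishes beyond radius $5R/3$, and is linear in between. We use the usual Poincar\'e inequality: if $R$ is large and $f$ is a function on a parity class with mean $\bar f$ on $A_R$, then
$$
\sum_{y \in A_R} (f(y)-\bar f)^2 \leq CR^2 \sum (f(y)-f(y'))^2,
$$
the last sum being over paths $y \sim x \sim y'$ in $A_R^+$. In the next two sections, the positive constants $c$ and $C$ may depend on $d$, $o$, $z$ and the functions under discussion, but not on the large parameter $R$.

\section{Solution Uniqueness}

We first show that the second differences of a Lipschitz balanced function are square summable against $g$. Let $\nu$ be the law of the sum of two independent uniform elements of $U$, and put
$$
D(x) = \sum_v \nu(v) \|\beta_{x+v} - \beta_x\|^2.
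$$
The trivial bound for the sum of $gD$ over a ball of radius $R$ is of order $R^2$.

\begin{lemma} \label{lem:second}
If $\beta : Y \to \R$ is Lipschitz and balanced, then $\sum_x g(x) D(x) < \infty$.
\end{lemma}
\begin{proof}
Fix $v$ in the support of $\nu$. The functions $w = \partial_v \beta$ and $k(x) = K(\beta_x)$ are bounded. Set
$$
\Xi_x = g(x+v)\nabla K(\beta_{x+v}) - g(x) \nabla K(\beta_x).
$$
Applying (\ref{eq:balance}) to $f$ and to $f(\cdot - v)$ gives
\begin{equation} \label{eq:diff}
\sum_x \ang{\Xi_x, f_x} = 0
\end{equation}
for finitely supported $f$. Convexity of $K$, which is uniform on the relevant set, gives
$$
\ang{\nabla K(\beta_{x+v}), w_x} \geq \partial_v k(x) \geq \ang{\nabla K(\beta_x), w_x} + c\|w_x\|^2.
$$
Together with the Lipschitz continuity of $\nabla K$, this yields
\begin{equation} \label{eq:xi}
\begin{aligned}
\ang{\Xi_x, w_x} &\geq c\, g(x) \|w_x\|^2 + \partial_v g(x)\, \partial_v k(x), \\
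|\Xi_x| &\leq C g(x)\|w_x\| + C|\partial_v g(x)|.
\end{aligned}
\end{equation}

Let $\eta = \eta_R$ and $S = \sum_x g\eta^2 D$, and take $f = \eta^2 w$ in (\ref{eq:diff}). The vector $f_x - \eta(x)^2 w_x$ vanishes off $A_R$ and is $O(\eta(x)/R + R^{-2})$ on $A_R$. By (\ref{eq:g}), $\sum_{A_R} g \leq CR^2$ and $\sum_{A_R}|\partial_v g| \leq CR$. So, by (\ref{eq:xi}) and Cauchy--Schwarz,
$$
\sum_x \eta(x)^2 \ang{\Xi_x, w_x} \leq C\sqrt{S} + C.
$$
Averaging over $v$ and using (\ref{eq:xi}) again, we obtain
$$
cS \leq C\sqrt{S} + C - \sum_v \nu(v) \sum_x \eta^2\, \partial_v g\, \partial_v k.
$$
Now write $\eta^2\partial_v k = \partial_v(\eta^2 k) - k(\cdot+v)\,\partial_v (\eta^2)$. The second part is $O(1/R)$ and is supported on $A_R$, so it contributes $O(1)$. Since $\nu$ is symmetric, the first part contributes
$$
\sum_v \nu(v) \sum_x \partial_v g\, \partial_v(\eta^2 k) = 2\sum_x \eta^2 k\,(g - \nu * g).
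$$
This too is $O(1)$, because harmonicity gives $g = \nu * g$ outside a finite set. Hence $S$ is bounded independently of $R$.
\end{proof}

Say that $\beta$ has {\it slope} $\lambda \in \R^d$ if the quantity
$$
\Delta_R(\lambda) = R^{-d} \sum_{x \in A_R} \|\beta_x - \ell(\lambda)\|^2
$$
tends to zero as $R \to \infty$. The next lemma is where the plane differs from the higher dimensions.

\begin{lemma} \label{lem:slope}
Let $\beta : Y \to \R$ be Lipschitz and balanced. If $d \geq 3$, then $\beta$ has slope $0$. If $d=2$, then $\beta$ has some slope $\lambda$, and $\Delta_R(\lambda) = O(R^{-\epsilon})$ for some $\epsilon \in (0,1)$.
\end{lemma}
\begin{proof}
Shifting $A_R$ by a bounded vector changes the average of a bounded function by $O(1/R)$. Hence, for bounded even vectors $v$, the average of $\partial_v\beta$ over $A_R$ is additive in $v$ up to $O(1/R)$. It follows that the average of $\beta_x$ over $A_R$ is within $O(1/R)$ of $\ell(\lambda_R)$ in the seminorm $\|\cdot\|$, for some bounded $\lambda_R \in \R^d$. The Poincar\'e inequality, applied to the differences of the coordinates of $\beta_x$, now gives
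\begin{equation} \label{eq:nearlinear}
\Delta_R(\lambda_R) \leq C \sum_{x \in A_R^+} g(x)D(x) + CR^{-2}.
\end{equation}
The right side tends to zero by Lemma \ref{lem:second}.

Suppose that $d \geq 3$, and let $\lambda_R \to \lambda$ along some sequence $R\to\infty$. In (\ref{eq:balance}) take $f(y) = R\chi(y/R)$, with $\chi$ smooth and compactly supported in $\{1<|\xi|<2\}$. Dividing by $R^2$ and passing to the limit, we find
$$
\int |\xi|^{2-d}\, \mu \cdot \nabla\chi(\xi)\, d\xi = 0, \qquad \text{where } \mu_i = \frac{\sinh \lambda_i}{\sum_j \cosh\lambda_j}.
$$
Here $\mu$ is the mean step under $q(\ell(\lambda))$. Thus $\mu \cdot \nabla |\xi|^{2-d}$ vanishes on an annulus, which forces $\mu=0$ and so $\lambda = 0$. Therefore $\lambda_R \to 0$.

Suppose that $d=2$. Then $T(R) = \sum_{|x|>R} D(x)$ is finite. In the notation of the preceding proof, $\Xi$ is square summable by (\ref{eq:g}) and (\ref{eq:xi}). Consequently (\ref{eq:diff}) holds for every bounded $f$ with $\sum_x \|f_x\|^2 < \infty$. Indeed, it holds for $\eta_N f$, and replacing $(\eta_N f)_x$ by $\eta_N(x) f_x$ changes the sum by at most $C(\sum_{A_N} |\Xi_x|^2)^{1/2}$, which tends to zero as $N \to \infty$.

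Take $f = (1-\eta_R)(w - \bar w)$, where $\bar w$ is the mean of $w$ on $A_R$. By the Poincar\'e inequality and (\ref{eq:xi}),
\begin{align*}
\sum_x (1-\eta_R(x))\ang{\Xi_x,w_x} &\leq C\sum_{x \in A_R} |\Xi_x|^2 + CR^{-2}\sum_{y \in A_R}(w(y)-\bar w)^2 \\
&\leq C \sum_{x \in A_R^+} \|w_x\|^2 + CR^{-2}.
\end{align*}
Since $|\partial_v k(x)| \leq C\|w_x\|$, we also have $\ang{\Xi_x,w_x} \geq c\|w_x\|^2 - C|x|^{-4}$ for large $|x|$. Averaging over $v$ gives
$$
T(4R) \leq C\bigl(T(R/2) - T(4R)\bigr) + CR^{-2}.
$$
So $T(4R) \leq \frac{C}{C+1} T(R/2) + R^{-2}$, and iteration gives $T(R) = O(R^{-\epsilon})$ for some $\epsilon \in (0,1)$. Comparing (\ref{eq:nearlinear}) on overlapping annuli shows that $|\lambda_R - \lambda_{R'}| \leq CR^{-\epsilon/2}$ for $R \leq R' \leq 3R/2$. Hence $\lambda_R = \lambda + O(R^{-\epsilon/2})$ for some $\lambda$, and the claim follows from (\ref{eq:nearlinear}).
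\end{proof}

Once the slope is known, the equation is asymptotically linear, and we can compare it with its continuum limit.

\begin{lemma} \label{lem:liouville}
Two Lipschitz balanced functions $\beta,\beta' : Y \to \R$ with the same slope differ by a constant.
\end{lemma}
\begin{proof}
Let $\lambda$ be the slope, let $b = \beta-\beta'$, and put $E(R) = \sum_{|x| \leq R} g(x)\|b_x\|^2$. We have $E(R) = O(R^s)$, with $s=2$ if $d \geq 3$ and, by Lemma \ref{lem:slope}, with $s = 2-\epsilon$ if $d=2$. In either case
\begin{equation} \label{eq:gap}
0 < s < 2\sqrt{d-1}.
\end{equation}
Subtracting the two balance equations gives
\begin{equation} \label{eq:linear}
\sum_x g(x) \ang{H_x b_x, f_x} = 0, \qquad H_x = \int_0^1 \nabla^2 K(\beta'_x + t b_x)\, dt,
\end{equation}
and the forms $H_x$ are uniformly comparable to $\|\cdot\|^2$. Take $f = \eta_R^2\,(b - \bar b)$, where $\bar b$ is any constant, and write $n_x = \max_e |b(x+e)-\bar b|$. Then
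$$
\sum_x g\,\eta_R^2 \|b_x\|^2 \leq C\sum g\, \|b_x\| \left(\eta_R/R + R^{-2}\right) n_x,
$$
where the last sum is over those $x$ whose neighbors all lie in $A_R$. Cauchy--Schwarz and the bound $\|b_x\| \leq 2n_x$ yield
\begin{equation} \label{eq:cacc}
E(R) \leq CR^{-d}\sum_{y \in A_R} (b(y)-\bar b)^2.
\end{equation}

Suppose that $b$ is not constant, so that $E(R)>0$ for large $R$. Choose $R_j \geq j$ at which $E(R)/R^s$ is at least half of its supremum over $R \geq j$. Then $E(rR_j) \leq 2r^s E(R_j)$ for all $r \geq 1$. Extend $b$ to $\R^d$ by linear interpolation on a periodic triangulation with vertex set $Y$, and define
$$
b^j(\xi) = \frac{b(R_j\xi) - \bar b_j}{\sqrt{E(R_j)}},
$$
with the constant $\bar b_j$ chosen so that $b^j$ has mean zero on $\{1/2<|\xi|<4\}$. For $0<\delta<1\leq r$, (\ref{eq:g}) gives
\begin{equation} \label{eq:growth}
\limsup_j \int_{\delta<|\xi|<r} |\xi|^{2-d}|\nabla b^j|^2 \leq Cr^s,
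\end{equation}
with $C$ independent of $\delta$ and $r$. By Rellich's theorem, a subsequence converges on $\R^d \setminus \{0\}$, weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$, to a function $b^\infty$. The limit obeys the bound in (\ref{eq:growth}) with $\delta=0$. On $\{1/2<|\xi|<4\}$ it has mean zero and, by (\ref{eq:cacc}), nonzero $L^2$ norm. So it is not constant.

To find its equation, take $f(y) = \chi(y/R_j)$ in (\ref{eq:linear}), with $\chi$ smooth and compactly supported away from $0$. On the region concerned, $H_x$ converges in mean square to $H = \nabla^2K(\ell(\lambda))$. Put $\Theta = |\xi|^{2-d}\nabla\chi$. Then (\ref{eq:g}) and Cauchy--Schwarz give
$$
R_j^{1-d}\sum_x \ang{b_x, H\ell(\Theta(x/R_j))} = o\Bigl(\sqrt{E(R_j)}\Bigr).
$$
For $\theta \in \R^d$, the vector $H\ell(\theta)$ has coordinate sum $0$ and first moment $\sum_e (H\ell(\theta))(e)\, e = \Sigma\theta$, where $\Sigma$ is the positive definite covariance matrix of a step with law $q(\ell(\lambda))$. Collecting the coefficient of each $b(y)-\bar b_j$ and expanding $\Theta$ to first order, we obtain $\int b^\infty \dv(\Sigma\Theta) = 0$. That is,
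$$
\dv\left(|\xi|^{2-d}\,\Sigma\nabla b^\infty\right) = 0 \quad \text{on } \R^d\setminus\{0\}.
$$
If $d \geq 3$, then $\lambda=0$ and $\Sigma$ is scalar. If $d=2$, we make $\Sigma$ scalar by a linear change of variables, which preserves the growth bound.

In the coordinates $t = \log|\xi|$ and $\xi/|\xi|$, the function $b^\infty$ is therefore harmonic on the cylinder $\R \times S^{d-1}$. For $t_0 \geq 0$, its Dirichlet integral over $\{t \leq t_0\}$ is at most $C\exp(st_0)$. Expand it in spherical harmonics. The coefficient of degree $0$ is affine in $t$, and each coefficient of degree $n \geq 1$ is a combination of $\exp(\pm t\sqrt{n(n+d-2)})$. Finiteness of the integral at $t=-\infty$ excludes the linear term and the decreasing exponentials, while (\ref{eq:gap}) excludes the increasing ones. So $b^\infty$ is constant, a contradiction.
\end{proof}

\begin{theorem} \label{thm:unique}
Let $d \geq 3$, with or without an out-vertex. If $\rho$ is an elliptic weighting of $\Z^d$ and $\tau_\rho = \tau_1$, then $\rho$ is equivalent to the constant weighting.
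\end{theorem}
\begin{proof}
On each parity class, $\log\rho$ is Lipschitz and balanced, so it has slope $0$ by Lemma \ref{lem:slope}. Apply Lemma \ref{lem:liouville} with $\beta'=0$.
\end{proof}

\section{Solutions in the Plane}

Let $d=2$ and $\lambda \in \R^2$. Let $\sigma(x)$ be proportional to $\exp(\lambda\cdot x)$ at even vertices and to $\exp(-\lambda\cdot x)$ at odd vertices. The conductances $\omega(xy) = \sigma(x)\sigma(y)$ are invariant under even translations and have the same sum at every vertex. We scale $\sigma$ so that this sum is $\kappa$. Thus $\sigma$ has the same reversing measure as the novice, up to a constant. We now correct it so that it has the same occupation times.

\begin{prop} \label{prop:exist}
For every $\lambda \in \R^2$ there is an elliptic weighting $\rho_\lambda$ of $\Z^2$ such that $\tau_{\rho_\lambda} = \tau_1$ and, as $|x| \to \infty$,
\begin{equation} \label{eq:limit}
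P(x,x+e) = \frac{\exp(\pm\lambda\cdot e)}{2\cosh\lambda_1 + 2\cosh\lambda_2} + o(1),
\end{equation}
with the plus sign for odd $x$ and the minus sign for even $x$.
\end{prop}
\begin{proof}
We first solve the linearized problem. Regard functions on edges as $\R^4$-valued functions on the even sublattice, and let $\mathcal A$ be the space of those whose Fourier transform is in $L^{4/3}$. The space $\ell^2$ is dense in $\mathcal A$, and $\mathcal A$ embeds continuously in $\ell^4$ by the Hausdorff--Young inequality. By the Fourier formula for the potential kernel \cite[\S 12]{S}, the function $g - \kappa = a(\cdot-z)-a(\cdot-o)$ has transform
$$
\frac{\exp(-i\,o\cdot\theta)-\exp(-i\,z\cdot\theta)}{1-(\cos\theta_1+\cos\theta_2)/2} = O(1/|\theta|) \qquad (\theta \in [-\pi,\pi]^2).
$$
Hence $\gamma(xy) = (g(x)+g(y)-2\kappa)/8$ belongs to $\mathcal A$.

Let $\Pi$ be the orthogonal projection, in $\ell^2$ weighted by $\omega$, onto the closure of the edge functions $f(x)+f(y)$ with $f$ finitely supported. It commutes with even translations. It is therefore a bounded matrix-valued Fourier multiplier, and it extends continuously to $\mathcal A$. For $\phi \in \ell^2$, the function $\Pi\phi$ has alternating sum zero around each unit square, and $\omega(\Pi\phi-\phi)$ has sum zero at each vertex. By continuity the same holds for $\phi \in \mathcal A$. So $h = \Pi(\gamma/\omega)$ lies in $\ell^4$ and has the form $h(xy) = f^0(x)+f^0(y)$ for some function $f^0$. Moreover, the edge function
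$$
J = (\omega - \kappa/4) + (\omega h - \gamma)
$$
has sum zero at each vertex, and
\begin{equation} \label{eq:J}
\frac{g(x)}{4} + J(xy) = \omega(xy)(1+h(xy)) + \frac{g(x)-g(y)}{8}.
\end{equation}

Next we remove $J$ from a large disc. With edges oriented from even to odd, $J$ is a bounded divergence-free flow. It is therefore the difference across each edge of a function $\psi$ on the faces, with $\psi = O(1+|x|)$. Let $\zeta$ equal $0$ for $|x| \leq N$, equal $1$ for $|x| \geq N^2$, and equal $\log(|x|/N)/\log N$ in between. The edge function $J'$ obtained in the same way from $\zeta\psi$ has sum zero at each vertex. It vanishes on $\{|x| \leq N-2\}$, agrees with $J$ outside a finite set, and is $\zeta J + O(1/\log N)$ everywhere. On the edges where it does not vanish,
$$
g(x)/4 + J'(xy) = (1-\zeta(x))\kappa/4 + \zeta(x)\,\omega(xy) + o(1)
$$
uniformly as $N \to \infty$. We may thus fix $N$ so that $J'$ vanishes on the edges at $z$ and
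$$
q^*_x(e) = \frac14 + \frac{J'(x,x+e)}{g(x)} \qquad (x \neq z)
$$
are probability vectors with entries bounded away from zero. Since the vertex sums of $J'$ vanish,
\begin{equation} \label{eq:star}
\sum_{x \neq z} g(x)\ang{q_x^* - p, f_x} = 0
\end{equation}
for all finitely supported $f$ on $\Z^2$.

We now minimize the total relative entropy
$$
I(\beta) = \sum_{x \neq z} g(x) \KL(q_x^* \,\|\, q(\beta_x))
$$
over all $\beta : \Z^2 \to \R$. The choice $\beta^0 = \log\sigma + f^0$ has conductances $\omega\exp h$. These differ from (\ref{eq:J}) by a square-summable function, because $h \in \ell^4$ and the differences of $g$ are in $\ell^2$. Hence $q(\beta^0_x)-q^*_x$ is square summable and $I(\beta^0)<\infty$. A bound on $I(\beta)$ bounds each $\|\beta_x\|$ with $x \neq z$. So, after normalization at one vertex of each parity, a minimizing sequence has a pointwise convergent subsequence. By Fatou's lemma, its limit $\beta$ is a minimizer.

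Varying $\beta$ at finitely many vertices and using (\ref{eq:star}) gives (\ref{eq:balance}). By Pinsker's inequality, $q(\beta_x)-q_x^*$ is square summable. Thus $\rho = \exp\beta$ satisfies (\ref{eq:limit}), and in particular it is elliptic.

We have shown that $\tau_1$ solves (\ref{eq:visits}) for $\rho$. It remains to show that it is the least solution, which we do by proving that the $\rho$-walk is recurrent. Put $u = g/\tilde\rho$ and $F(x,y) = g(x)P(x,y) = u(x)\rho(x)\rho(y)$. The flow
$$
j(x,y) = F(x,y) - F(y,x) = \rho(x)\rho(y)(u(x)-u(y))
$$
is divergence-free off $\{o,z\}$. It is square summable, since $F(x,y)$ differs from $g(x)/4+J'(xy)$ by a square-summable function. As $F(x,y)$ is bounded below for $x \neq z$, the differences $\log u(x) - \log u(y) = \log (F(x,y)/F(y,x))$ are square summable over the edges avoiding $z$.

Let $m>0$ be the minimum of $u$ over $o$ and the neighbors of $z$. Define $\phi = \min(1,\log^+(m/u))$ off $z$, and $\phi(z)=0$. This function is bounded, has square-summable differences, and vanishes at $o$, at $z$ and at the neighbors of $z$. Pairing $j$ with the differences of $\eta_R\phi$ and letting $R \to \infty$, as in the proof of Lemma \ref{lem:slope}, we get
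$$
\sum_{x \sim y} j(x,y)(\phi(x)-\phi(y)) = 0.
$$
Every term with $\phi(x) \neq \phi(y)$ is negative. Hence $\phi \equiv 0$, that is, $u \geq m$ off $z$. So $\tilde\rho \leq g/m$ off $z$, the conductances are bounded, and the walk is recurrent by Rayleigh's monotonicity principle.

It follows that $\tau_\rho(z) = 1 = \tau_1(z)$. The nonnegative function $\delta = \tau_1-\tau_\rho$ satisfies $\delta(y) = \sum_{x \neq z}\delta(x)P(x,y)$ and vanishes at $z$. It therefore vanishes at the neighbors of $z$, then at their neighbors, and so everywhere. We take $\rho_\lambda=\rho$.
\end{proof}

\begin{theorem} \label{thm:plane}
An elliptic weighting $\rho$ of $\Z^2$ satisfies $\tau_\rho=\tau_1$ if and only if it is equivalent to $\rho_\lambda$ for some $\lambda \in \R^2$. Distinct values of $\lambda$ give distinct walks, and $\lambda=0$ gives simple random walk.
\end{theorem}
\begin{proof}
By (\ref{eq:limit}), the walks are distinct, and $\log\rho_\lambda$ has slope $\lambda$ on the even class and $-\lambda$ on the odd class.

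Suppose that $\rho$ is elliptic and $\tau_\rho=\tau_1$. By Lemma \ref{lem:slope}, $\beta=\log\rho$ has a slope $\lambda$ on the even class and a slope $\lambda'$ on the odd class. A Lipschitz function of slope $\lambda$ equals $\lambda\cdot y + o(|y|)$, as one sees by applying the Arzel\`a--Ascoli theorem to its rescalings. Hence
$$
\log\tilde\rho(x) = (\lambda+\lambda')\cdot x + o(|x|).
$$
On the other hand, let $G$ be the Green's function of the $\rho$-walk killed at $z$. For $x \neq z$, reversibility gives
$$
\frac{g(x)}{\tilde\rho(x)} = \frac{G(o,x)}{\tilde\rho(x)} = \frac{G(x,o)}{\tilde\rho(o)} \leq \frac{G(o,o)}{\tilde\rho(o)}.
$$
Since $g \to \kappa$, the function $\tilde\rho$ is bounded away from zero, and so $\lambda'=-\lambda$. Lemma \ref{lem:liouville}, applied to each class, shows that $\rho$ is equivalent to $\rho_\lambda$. The case $\rho=1$ gives the last assertion.
\end{proof}

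\section{Arbitrary Weights in High Dimension}

Without ellipticity we have no bound on $\beta$, and $K$ is no longer uniformly convex. We rely instead on the boundedness of $\nabla K$, and on the fact that in high dimension a lattice step is usually almost tangent to the sphere through its starting point. In this section $d \geq 3$, the letter $C$ denotes absolute constants, and $C_d$ denotes constants depending only on $d$.

Let $\Psi(t) = \log\cosh t$. This function is even, convex and comparable to $\min(t^2,|t|)$, and $\Psi(t)/t^2$ decreases for $t>0$. Hence, for $\theta \geq 0$,
\begin{gather*}
\Psi(\theta t) \leq \max(\theta,\theta^2)\Psi(t), \qquad t\Psi'(t) \leq 2\Psi(t), \\
\Psi(s+t) \leq 2\Psi(s)+2\Psi(t).
\end{gather*}
It is related to $K$ by
\begin{equation} \label{eq:KPsi}
C_d^{-1}\Psi(\|w\|) \leq K(w) \leq C_d\Psi(\|w\|), \qquad K(\ell(\lambda)) \geq \Psi(|\lambda|/\sqrt d).
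\end{equation}
The first comparison follows from the Hessian of $K$ for bounded $\|w\|$, and from $\|w\|/(2d) - \log(2d) \leq K(w) \leq \|w\|$ for large $\|w\|$. The last inequality holds because $K(\ell(\lambda)) = \log(d^{-1}\sum_i\cosh\lambda_i)$ and $\cosh\sqrt t$ is convex.

We need a weighted Poincar\'e inequality on the unit ball $B \subset \R^d$. We obtain it by transporting Gaussian measure onto $B$, a device found in Bobkov and Ledoux \cite{BL}. We also use Pisier's inequality \cite[Theorem 2.2]{P}: if $Z,Z'$ are independent standard Gaussian vectors, $F$ is continuously differentiable with bounded gradient, and $\Psi$ is convex, then
$$
\bE\,\Psi(F(Z)-\bE F(Z)) \leq \bE\,\Psi\left(\tfrac{\pi}{2}\nabla F(Z)\cdot Z'\right).
$$
Define $\delta \in (0,1)$ by $\delta^2 = (\log d)/\sqrt d$.

\begin{lemma} \label{lem:ball}
If $f$ is smooth on the closed ball $B$ and has mean $\bar f$, then
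$$
\int_B \left(|\xi|_\infty + d^{-1/2}\right)\Psi(f-\bar f) \leq C\delta^2\int_B \Psi(|\nabla f|/\sqrt d).
$$
\end{lemma}
\begin{proof}
Define $\theta(r)$ by $(r\theta(r))^d = \bP(|Z| \leq r)$. The map $\mathcal T(\xi) = \theta(|\xi|)\xi$ sends $Z$ to a uniform point of $B$. Since $\theta(r)^d$ is $\vol(B)$ times the average Gaussian density on $rB$, the function $\theta$ decreases from $\vol(B)^{1/d}/\sqrt{2\pi} \leq 2/\sqrt d$. The derivative of $\mathcal T$ is symmetric, with eigenvalues $\theta$ and $(r\theta)' \in [0,\theta]$. So $F = f\circ \mathcal T - \bar f$ satisfies $|\nabla F| \leq 2|\nabla f|\circ \mathcal T/\sqrt d$. Also $|\mathcal T(Z)|_\infty \leq 2|Z|_\infty/\sqrt d$. It therefore suffices to prove
\begin{equation} \label{eq:gauss}
\bE\,(1+|Z|_\infty)\Psi(F) \leq C\log d\;\bE\,\Psi(|\nabla F|),
\end{equation}
where all functions are evaluated at $Z$.

Given $Z$, the variable $\nabla F\cdot Z'$ is $|\nabla F|$ times a standard normal. So Pisier's inequality gives $\bE\,\Psi(F) \leq C\,\bE\,\Psi(|\nabla F|)$. Next let $\Lambda(\xi) = \log\sum_{e \in U}\exp(e\cdot\xi)$. Then $|\nabla \Lambda| \leq 1$, the Laplacian of $\Lambda$ is at most $1$, and by convexity
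$$
\xi\cdot\nabla \Lambda(\xi) \geq \Lambda(\xi)-\Lambda(0) \geq |\xi|_\infty - \log(2d).
$$
Gaussian integration by parts gives
$$
\bE\,\Psi(F)\, Z\cdot\nabla \Lambda \leq \bE\,|\Psi'(F)||\nabla F| + \bE\,\Psi(F).
$$
Finally, $|\Psi'(F)||\nabla F| \leq 2\Psi(F)+2\Psi(|\nabla F|)$, by $t\Psi'(t) \leq 2\Psi(t)$ with $t = \max(|F|,|\nabla F|)$. These bounds combine to give (\ref{eq:gauss}).
\end{proof}

In passing to the lattice we cannot afford to lose a factor depending on $d$, so we smooth on a scale much larger than $d$.

\begin{lemma} \label{lem:lattice}
There are $L$ and $r_0$, depending only on $d$, with the following property. For every $b : Y \to \R$ and $r \geq r_0$, there is a constant $\bar b$ such that
$$
\sum_{|x| \leq r} \frac{|x|_\infty+1}{r}\,\Psi\left(\frac{\max_e|b(x+e)-\bar b|}{r}\right) \leq C\delta^2 \sum_{|x| \leq r+6L} K(b_x).
$$
\end{lemma}
\begin{proof}
Write $S$ for the sum on the right, let $r' = r+d$, and take $L \geq d$ large. The translates of $Q = [0,2)\times[0,1)^{d-1}$ by either parity class tile $\R^d$. Fix a smooth probability density $\chi$ supported in $B$, and let $\varphi$ be the convolution of ${\bf 1}_Q$ with $L^{-d}\chi(\cdot/L)$. The translates of $\varphi$ by either class sum to $1$. Also $\int\varphi=2$ and $|\nabla^2\varphi| \leq C_dL^{-d-2}$. Put
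$$
\tilde b(\xi) = \sum_y \varphi(\xi-y)b(y),
$$
and let $m(\xi)$ be the average of $\|b_x\|$ over $|x-\xi| \leq 5L$. By Jensen's inequality and (\ref{eq:KPsi}),
\begin{equation} \label{eq:m}
\int_{r'B}\Psi(m) \leq C_d S.
\end{equation}

The $\ell^1$ Poincar\'e inequality on a lattice ball shows that, on average over $|y-\xi| \leq 3L$, the function $b$ is within $C_dLm(\xi)$ of a constant. Hence $|\nabla^2\tilde b| \leq C_d m(\xi)/L$ within distance $1$ of $\xi$. Since $\tilde b(\xi+e) = \sum_x\varphi(\xi-x)b(x+e)$, Taylor's formula gives
$$
\Bigl\|\ell(\nabla\tilde b(\xi)) - \sum_x\varphi(\xi-x)b_x\Bigr\| \leq C_d m(\xi)/L.
$$
By (\ref{eq:KPsi}) and the convexity of $K$,
$$
\Psi(|\nabla\tilde b|/\sqrt d) \leq 4K\bigl(\tfrac12\ell(\nabla\tilde b)\bigr) \leq 2\sum_x\varphi(\xi-x)K(b_x) + \frac{C_d}{L}\Psi(m).
$$
In view of (\ref{eq:m}), we may fix $L=L(d)$ so that the integral of the right side over $r'B$ is at most $5S$. Let $\bar b$ be the mean of $\tilde b$ on $r'B$. Lemma \ref{lem:ball}, applied to $\tilde b(r'\xi)/r'$, gives
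\begin{equation} \label{eq:scaled}
\int_{r'B}\left(\frac{|\xi|_\infty}{r'} + d^{-1/2}\right)\Psi\left(\frac{\tilde b-\bar b}{r'}\right) \leq C\delta^2S.
\end{equation}

If $|x| \leq r$ and $\xi \in x+Q$, then $\xi \in r'B$. Since $L$ is now fixed, we also have $|b(x+e)-\tilde b(\xi)| \leq C_dm(\xi)$. For large $r$, the $x$ term on the left side of the lemma is therefore at most $C$ times the integrand of (\ref{eq:scaled}) at $\xi$, plus $C_d\Psi(m(\xi))/r$. Integrating over the disjoint sets $x+Q$ bounds that side by $C\delta^2S + C_dS/r$. This suffices for $r \geq r_0(d)$.
\end{proof}

\begin{theorem} \label{thm:high}
There is an absolute constant $d_0$ such that the following holds for $d \geq d_0$, with or without an out-vertex. If $\rho : \Z^d \to (0,\infty)$ is any weighting with $\tau_\rho=\tau_1$, then $\rho$ is equivalent to the constant weighting.
\end{theorem}
\begin{proof}
Let $\beta : Y \to \R$ be balanced; we show that it is constant. Multiplying $g$ by a constant, assume that $\kappa=1$. Let $b = \max(-M,\min(\beta,M))$, and put
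$$
t_x = |q(\beta_x)-p|_1 \leq 2, \qquad W_x = \ang{q(\beta_x)-p,\, b_x}.
$$
The law $q(\beta_x)$ is obtained from $q(b_x)$ by tilting with $\exp(\beta_x-b_x)$. Both $b$ and $\beta-b$ are nondecreasing functions of $\beta$, so this tilt does not decrease the mean of $b_x$. Hence, by convexity,
\begin{equation} \label{eq:W}
W_x \geq \ang{\nabla K(b_x),b_x} \geq K(b_x) \geq 0.
\end{equation}

Below, ``large'' may depend on $d$, $o$ and $z$, but not on $M$. For large $r$, let $\eta$ be the radial function that equals $1$ up to radius $(1-1/d)r$, vanishes beyond radius $r-1$, and is linear in between. Its differences vanish outside the shell $(1-1/d)r-1 \leq |x| \leq r$. On this shell $g(x) \leq 3r^{2-d}$ and, since $|x+e|^2-|x|^2 = 2x\cdot e+1$,
$$
|\eta(x+e)-\eta(x)| \leq \frac{4d}{r}\cdot\frac{|x|_\infty+1}{r}.
$$
Take $f = \eta\,(b-\bar b)$ in (\ref{eq:balance}), with $\bar b$ from Lemma \ref{lem:lattice}. We obtain
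$$
\sum_{|x| \leq r/2} g(x)W_x \leq Cd\,r^{2-d}\sum_{|x| \leq r} t_x\,\frac{|x|_\infty+1}{r}\cdot\frac{\max_e|b(x+e)-\bar b|}{r}.
$$
For $0 \leq t \leq 2$ and $s \geq 0$ we have $ts \leq \delta t^2 + C\Psi(s)/\delta$, as one checks separately for $s \leq 1$ and $s > 1$. Lemma \ref{lem:lattice} and (\ref{eq:W}) therefore give
\begin{equation} \label{eq:shell}
\sum_{|x| \leq r/2} g(x)W_x \leq C\delta\, d\,r^{2-d}\sum_{|x| \leq r+6L}(t_x^2+W_x).
\end{equation}

Let $R$ be large and $\zeta(x) = \max(R,|x|)^{-3}$. Integrate (\ref{eq:shell}) against $r^{-4}\,dr$ over $[R,\infty)$. On the left, the coefficient of $g(x)W_x$ is at least $\zeta(x)/24$. On the right, the coefficient of $C\delta(t_x^2+W_x)$ is at most
$$
\max(R,|x|-6L)^{-d-1} \leq 2\max(R,|x|)^{2-d}\zeta(x).
$$
For large $R$ this is at most $4g(x)\zeta(x)$ for all $x \neq z$. If $z \in X$, we use instead that $t_z^2+W_z \leq 4+2\|\beta_z\|$. Thus
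$$
\sum_x g\zeta W \leq C\delta\sum_x g\zeta\,(t^2+W) + C'R^{-d-1},
$$
where $C$ is absolute and $C'$ is independent of $M$ and $R$. The sums are finite, because $W$ is bounded and $\sum g\zeta<\infty$. Choose $d_0$ so that $C\delta \leq 1/4$ for $d \geq d_0$. Then
$$
\sum_x g\zeta W \leq \frac13\sum_x g\zeta\, t^2 + 2C'R^{-d-1}.
$$

As $M \to \infty$, the quantity $W_x$ tends to
$$
\ang{q(\beta_x)-p,\beta_x} = \KL(q(\beta_x)\,\|\,p) + \KL(p\,\|\,q(\beta_x)),
$$
which is at least $t_x^2$ by Pinsker's inequality. Fatou's lemma now gives $\sum g\zeta\, t^2 \leq 3C'R^{-d-1}$, and hence
$$
\sum_{|x| \leq R} g(x)t_x^2 \leq 3C'R^{2-d}.
$$
Letting $R \to \infty$, we conclude that $q(\beta_x)=p$ for all $x \neq z$. So $\beta$ is constant.
\end{proof}

\section{Open problems}

We end with some questions that the arguments above leave unanswered.

\begin{enumerate}
\item Can one take $d_0=3$ in Theorem \ref{thm:high}? We have not computed the value that our proof gives. By Theorem \ref{thm:unique}, a counterexample would need transition probabilities arbitrarily close to zero.
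\item Does $\tau_\rho=\tau_1$ have non-elliptic solutions in the plane?
\item On which Cayley graphs do the occupation times identify the novice among elliptic walkers? Lemma \ref{lem:second} uses the fact that a translation of $\Z^d$ moves every vertex a bounded distance, which fails in most groups.
\item Which weightings of $\Z^d$ other than the constant one are identified by their occupation times? The first cases to consider are periodic weightings and the drifting walkers $\rho(x) = \exp(\lambda\cdot x)$.
\end{enumerate}

\end{document}
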